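# Reweighted spline estimation in varying coefficient models under heavy independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mean regression in a varying coefficient model whose light-tailed response is right censored, independently of the response and the covariates. We construct a weighted spline estimator that takes its weights, truncation point and knots from the data. It satisfies an oracle inequality, up to a factor $n^{o(1)}$, for every censoring distribution. When the conditional tails of the response behave like powers of the censoring tail, we find the exact local minimax exponent and show that the estimator attains it. This covers models with continuous regressors and models with one common effect modifier. For continuous regressors, the exponent is determined by the *least* censored covariate values available at each value of each effect modifier. In models with an intercept, unweighted synthetic data estimators are instead limited by the *most* censored covariate value. Reweighting can therefore improve the rate of convergence by a power of the sample size.

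**keywords:** Censoring, Minimax rate, Reweighting, Splines, Synthetic data, Varying coefficient model

## 1 Introduction

In a varying coefficient model (VCM, [9]), the conditional mean is linear in the regressors and each coefficient is a smooth function of an effect modifier. With complete data, coefficients with $r$ derivatives can be estimated at the one-dimensional rate $n^{-r/(2r+1)}$. With right censored data, a standard approach is to smooth a synthetic response that has the same conditional mean as the true one ([11], [12], [5]). Yang, El Ghouch and Van Keilegom [22] developed this approach for VCMs with smooth backfitting. Hendrickx, Janssen and Verhasselt [10] did so with P-splines.

The weak point of the approach is the right tail. Synthetic responses divide by the survival function $G$ of the censoring time. Even without covariates, root-$n$ theory for the mean needs an integrability condition on $1/G$ ([7], [19]). For exponential event and censoring times, that condition fails once half of the observations are censored. The authors of [10] truncate the transformation and require the neglected tail to be small uniformly over the covariates. The constant in their Lemma 1 involves $1/G$ at the truncation point, so it grows as that point moves into the tail. They leave open how variance-based reweighting should be done and what it would gain.

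We answer this question at the level of rates, for light-tailed responses and independent censoring. Suppose that the conditional survival function and density at the covariate value $w=(u,x)$ are $G(t)^{a(w)+o(1)}$ as $t\to\infty$, with $a$ continuous and positive. Put $q=a/(1+a)$. In the exponential case, $q(w)$ is the probability of being uncensored. For continuous regressors, with or without an intercept, define

$$q^*=\min_p\ \min_z\ \max\{q(w):u_p=z\}. \tag{1.1}$$

Let $s\in\{0,\dots,r\}$ be the number of derivatives in $u$ assumed for the design density and the conditional survival function. Under the regularity conditions of Section 8.1, the local minimax rate is $n^{-\rho+o(1)}$, where

$$\rho=\min\left\{\frac{r}{2r+1},\ \frac{r}{2s+1+(r-s)/q^*},\ q^*\right\}. \tag{1.2}$$

One estimator attains this rate without knowing $G$, $q$, $r$ or the design law. It needs only $s$ and an upper bound on $r$.

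By contrast, if the model has an intercept and $\min q<1/2$, unweighted least squares on a covariate-free transformation cannot have an exponent above $\min q$. This can be arbitrarily close to zero while $\rho=r/(2r+1)$. If $s\ge1$ and $q^*<1/2$, reweighting alone is not enough either: every linear smoother of a single nonrandom, covariate-free transformation loses a power of $n$ in mean squared error.

Several earlier ideas are related. When the variance is bounded away from zero and infinity, reweighting improves constants but not rates ([17], [4]). Van Keilegom and Akritas [21] and Ding and Nan [3] use lightly censored covariate values to recover the tail elsewhere, through an error distribution common to all covariate values. We assume no such common distribution. Discarding uninformative covariate values is familiar from censored median regression [16] and from trimming under limited overlap [2]. Integrating a smoothed conditional survival function is also an established method ([1], [13]), and a tail index like $a$ appears in the one-sample analysis of [14]. To our knowledge, the index (1.1), the exponent (1.2) and the oracle inequality below are new.

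Section 2 gives the model, and Sections 3 and 4 construct the estimator. Section 5 states the results, Section 6 works out an example, and Section 7 discusses limitations. The assumptions and proofs are in the Appendix.

## 2 Model description

Let $Y\ge0$ be the response and $W=(U,X)$ the covariate. Here $U\in[0,1]^d$ and $X=(X_1',\dots,X_d')'$, with $X_p\in\mathbb R^{D_p}$. The vector $X$ has compact support $\mathcal X\subset\mathbb R^D$, and we put $\mathcal W=[0,1]^d\times\mathcal X$. For functions $\gamma_p:[0,1]\to\mathbb R^{D_p}$, write

$$m_\gamma(w)=\sum_{p=1}^d\gamma_p(u_p)'x_p,\qquad \|\gamma\|^2=\sum_{p=1}^d\int_0^1|\gamma_p(z)|^2dz .$$

The model is

$$E(Y\mid W=w)=m(w)=m_\beta(w). \tag{2.1}$$

Scalar $X_p$ give the mean function of [10], and $d=1$ gives the VCM with one common effect modifier. No location-scale structure is imposed.

The censoring time $C$ is independent of $(Y,W)$. We observe $n$ independent copies of $(Z,\Delta,W)$, where $Z=\min(Y,C)$ and $\Delta=1\{Y\le C\}$. Let

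$$S_t(w)=S(t|w)=P(Y>t\mid W=w),\qquad G(t)=P(C>t).$$

We write $\hat G$ for the Kaplan–Meier estimator of $G$, $P_n$ for the sample average, and $\ell=\log n$.

## 3 Weighted spline estimator

Fix a degree $\bar r\ge r$. Throughout, $k$ and $K$ denote powers of two not exceeding $n^{1/3}$, except in Sections 8.4 and 8.5. Let $\mathbb G_k$ be the space of all $\gamma$ whose coordinates are splines of degree $\bar r$ on $k$ equal intervals. For a weight $\kappa:\mathcal W\to[0,1]$ and a response $y$, define

$$\hat\Pi_k y=\arg\min_{\gamma\in\mathbb G_k}P_n\,\kappa\,(y-m_\gamma)^2 .$$

Define $\Pi_ky$ in the same way, with $E$ in place of $P_n$.

The weights come from a fixed list. It consists of the constant 1 and all finite averages of the bump functions

$$w\mapsto\exp\{-1/(\varrho^2-|w-w_0|^2)_+\},$$

with rational radius $\varrho>0$ and rational centre $w_0\in\mathbb R^{d+D}$. Let $\mathcal K_n$ contain those of the first $\lfloor\ell\rfloor$ weights that satisfy

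$$|\partial_u^\alpha\kappa|\le\ell^{2s+1}(\kappa+1/n),\qquad|\alpha|\le s. \tag{3.1}$$

A bump $\zeta$ satisfies $|\partial^\alpha\zeta|\le C_\zeta\,\zeta\{1+\log(1/\zeta)\}^{2s}$ for $|\alpha|\le s$. Hence every weight in the list belongs to $\mathcal K_n$ for large $n$.

A pair $(\kappa,K)$ with $\kappa\in\mathcal K_n$ is called *admissible* if $P_n\kappa m_\gamma^2\ge\|\gamma\|^2/\ell$ for all $\gamma\in\mathbb G_K$. This is an eigenvalue check on the weighted design matrix.

## 4 Data transformation and parameter selection

### 4.1 Smoothing each time level separately

We have $m=\int_0^\infty S_t\,dt$ and $E(1\{Z>t\}\mid W)=G(t)S_t(W)$. This suggests the estimator

$$\hat\beta_{\kappa,K,\tau}=\int_0^\tau\frac{\hat\Pi_{k(t)}1\{Z>t\}}{\hat G(t)}\,dt,\qquad k(t)\le K. \tag{4.1}$$

If $k(t)\equiv K$, this is the weighted spline fit to the truncated Leurgans response $\int_0^{Z\wedge\tau}dt/\hat G(t)$. Letting $k(t)$ vary allows more smoothing at times when few subjects remain at risk.

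The weight is the same for all $t$. This matters because $S_t$ need not have the form (2.1). With a common weight, the projections of the $S_t$ still integrate to the projection of $m$.

### 4.2 Choice of the weight, truncation point and knots

Let $\hat\tau=\inf\{t:\#\{i:Z_i>t\}<\ell^3\}$. Put $K_0=K$ if $s=0$, and $K_0=1$ if $s\ge1$. For $t<\hat\tau$, we measure the weighted survival probability by

$$\hat b(t)=\frac{K_0}{n\hat G(t)}\Big\{\ell^3+\max_{p,I}\sum_{i=1}^n\kappa(W_i)1\{Z_i>t,\ U_{ip}\in I\}\Big\},$$

where $I$ ranges over the $K_0$ equal subintervals of $[0,1]$. For positive functions $b$ and $g$, define

$$V_K(b,g,\tau)=b(\tau)+\sup_{t\le\tau}\ \min_{k\le K}\left\{\sqrt{\frac{k\,b(t)}{n\,g(t)}}+1\{k<K\}\,k^{-s}b(t)\right\}. \tag{4.2}$$

The three terms account for the truncation bias, the standard deviation and the bias from extra smoothing.

In (4.1), let $k(t)$ attain the inner minimum for $(b,g)=(\hat b,\hat G)$. For $s=0$ this gives $k(t)\equiv K$, because $\hat b\ge K/(n\hat G)$.

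For each $K$, minimize $V_K(\hat b,\hat G,\tau)$ over admissible $(\kappa,K)$ and $0\le\tau<\hat\tau$. The criterion takes finitely many values. Call its minimum $\hat V_K$ and the corresponding estimator $\hat\beta_K$. Values of $K$ with no admissible weight are discarded, and we set $\hat\beta=0$ if none remains.

Finally, we select $K$ by a comparison rule of Goldenshluger–Lepski type [8]. Put $\omega_n=\ell^{\log\ell}=n^{o(1)}$. Let $\hat K$ minimize

$$\operatorname{crit}(K)=\max_{K'\ge K}\big(\|\hat\beta_K-\hat\beta_{K'}\|-\omega_n\hat V_{K'}\big)_++\omega_n\hat V_K,$$

and set $\hat\beta=\hat\beta_{\hat K}$.

## 5 Asymptotic behavior

Assumptions A–C are given in Section 8.1. Assumption A concerns the design. Assumption B requires independent censoring, a light-tailed response and the smoothness described by $r$ and $s$. Assumption C is the power relation between the tails, and the first two results do not use it.

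**Theorem 1.** *Suppose that Assumptions A.1 and B hold. For given $\kappa$ and $K$, put*

$$B(t)=\sup\{S(t|w):\kappa(w)>0\}+\frac{K_0}{nG(t)} .$$

*With probability tending to one,*

$$\|\hat\beta-\beta\|\le\omega_n^2\,\inf\big\{K^{-r}+V_K(B,G,\tau)\big\}.$$

*The infimum is over all $K$, all $\tau\ge0$ with $G(\tau)>0$, and all $\kappa\in\mathcal K_n$ such that $E\kappa m_\gamma^2\ge2\|\gamma\|^2/\ell$ on $\mathbb G_K$. The convergence is uniform over all laws that satisfy the assumptions with given constants, and in particular over all $G$.*

The next definition describes the covariate regions from which all coefficient functions can be recovered.

**Definition 1.** *A relatively open set $\mathcal O\subset\mathcal W$ is spanning if, for every $p$ and every $z\in[0,1]$, the set $\{x_p:(u,x)\in\mathcal O,\ u_p=z\}$ spans $\mathbb R^{D_p}$.*

For continuous regressors in the sense of Assumption A.2, this says only that $\mathcal O$ meets every slice $\{u_p=z\}$. Such a set can have arbitrarily small probability.

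**Corollary 1.** *Suppose that Assumptions A and B hold with $s=0$. Suppose that there are a spanning set $\mathcal O$ and a time $\tau$, both unknown, such that $G(\tau)>0$ and $S(\tau|w)=0$ for $w\in\mathcal O$. Then, for every $\eta>0$,*

$$\|\hat\beta-\beta\|=O_p\big(n^{-r/(2r+1)+\eta}\big).$$

**Remark 1.** Outside $\mathcal O$, every observation may be censored. Some condition on each slice is needed, however. Suppose that $G(t_0)=0$ and that $h(w)=E\{(Y-t_0)_+\mid W=w\}$ is bounded away from zero when $u_p$ lies in some interval. Let $\gamma$ be a small bump in the $p$th component, supported in that interval. Multiplying $(Y-t_0)_+$ by $1+m_\gamma/h$ there changes $\beta$ to $\beta+\gamma$ and leaves the law of the data unchanged.

Now fix a law $P_0$ satisfying Assumptions A–C, with conditional survival function $S_0$. Define

$$q^*=\sup\{c:\{w:q(w)>c\}\text{ is spanning}\},\qquad q_{\min}=\min_wq(w).$$

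For continuous regressors, $q^*$ equals (1.1). Let $\mathcal N$ be the set of laws that have the same design law and the same $G$ as $P_0$, satisfy (2.1) and Assumption B, and obey $S_0/2\le S\le2S_0$. Here the constant $L$ in Assumption B is any sufficiently large number, depending on $P_0$.

**Theorem 2.** *Let $P_0$ satisfy Assumptions A–C, and let $\rho$ be given by (1.2). For every $\eta>0$:*

1. $\displaystyle\sup_{P\in\mathcal N}P\big(\|\hat\beta-\beta\|>n^{-\rho+\eta}\big)\to0.$
2. $\displaystyle\liminf_n\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal N}P\big(\|\tilde\beta-\beta\|>n^{-\rho-\eta}\big)>0$, *where the infimum is over all estimators, including those that know $P_0$.*

**Remark 2.** The exponent has three regimes:

$$\rho=\begin{cases}r/(2r+1),&q^*\ge1/2,\\ r/\{2s+1+(r-s)/q^*\},&s/(2s+1)\le q^*\le1/2,\\ q^*,&q^*\le s/(2s+1).\end{cases}$$

For $s=r$, the complete-data exponent persists down to $q^*=r/(2r+1)$.

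**Remark 3.** The minimax mean squared error over $\mathcal N$ is $n^{-2\rho+o(1)}$. For the upper bound, use the median device of [15]. Compute $\hat\beta$ on $\lceil\ell^2\rceil$ disjoint subsamples of equal size. Keep the estimate that is the centre of the smallest ball containing more than half of the estimates, and replace it by zero if its norm exceeds $\ell$. By Part 1 and Hoeffding's inequality, its error exceeds $3n^{-\rho+\eta}$ with probability at most $e^{-\ell^2/8}$ for large $n$.

The last theorem shows what is lost without the weight, and what is lost with a single synthetic response.

**Theorem 3.** *Let $P_0$ satisfy Assumptions A–C.*

1. *Suppose that one coordinate of $X$ equals 1 and that $q_{\min}<1/2$. Let $\tilde\beta$ be any estimator whose average fitted value $P_nm_{\tilde\beta}$ depends only on $(Z_i,\Delta_i)_{i\le n}$. Then, for every $\eta>0$,*
$$\liminf_n\ \sup_{P\in\mathcal N}P\Big\{\big(P_nm^2_{\tilde\beta-\beta}\big)^{1/2}>n^{-q_{\min}-\eta}\Big\}\ge\tfrac12 .$$
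2. *Let $\tilde\beta=\lambda_0+\sum_{i=1}^n\lambda_iT(Z_i,\Delta_i)$. The square-integrable functions $\lambda_i$ may depend arbitrarily on $W_1,\dots,W_n$. The nonrandom real function $T$ may depend on $n$ and $P_0$. Then*
$$\sup_{P\in\mathcal N}E\|\tilde\beta-\beta\|^2\ge n^{-2rq^*/(r+q^*)-o(1)} .$$

**Remark 4.** Part 1 covers transformation method 1 of [10], used with the Kaplan–Meier estimator, a truncation point computed from the $(Z_i,\Delta_i)$, and a fixed or minimal-variance transformation parameter. The knots and smoothing parameters may be chosen in any way. Indeed, a difference penalty of positive order leaves constants unpenalized, so the average fitted value equals the average synthetic response.

In Part 2, $rq^*/(r+q^*)<\rho$ whenever $s\ge1$ and $q^*<1/2$.

## 6 Example: exponential responses

We take up the exponential example in Remark 3 of [10]. Let $C$ be standard exponential. Given the covariates, let $Y$ be exponential with mean $\beta_1(U_1)+\beta_2(U_2)X_2$, where $U_1,U_2,X_2$ are independent and uniform on $[0,1]$. If the mean is positive on $\mathcal W$ and the coefficients are $C^r$, then Assumptions A–C hold for every $s\le r$, with $q=1/(1+m)$.

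Take $r=2$ and centre $\mathcal N$ at constant coefficients with $\beta_1+\beta_2=9$. The table gives the exponent $e$ in the rate $n^{-e+o(1)}$.

| $\beta_1$ | Range of the censoring probability | Unweighted, at best | $\rho$, $s=0$ | $\rho$, $s=1$ | $\rho$, $s=2$ |
|---|---|---|---|---|---|
| 1 | 50% to 90% | 1/10 | 2/5 | 2/5 | 2/5 |
| 3/2 | 60% to 90% | 1/10 | 1/3 | 4/11 | 2/5 |
| 3 | 75% to 90% | 1/10 | 2/9 | 1/4 | 1/4 |

In the first row, reweighting alone restores the complete-data exponent $2/5$. In the second row, weights and level-wise smoothing together restore it, although at least 60% of the responses are censored at every covariate value.

## 7 Summary and further research

Under independent censoring, a VCM does not need good follow-up at all covariate values. Good follow-up on a spanning set is enough, and the set need not be known. Under Assumptions A–C, the best spanning set determines the minimax exponent (1.2).

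The results have four limitations. The lower bounds concern the mean model (2.1), and a location-scale restriction may permit faster rates. The order $s$ must be supplied, although $s=0$ is always valid. Factors $n^{o(1)}$ are not resolved, and the tuning constants were chosen for the proofs and have not been tested numerically. Finally, censoring that depends on the covariates is not covered.

## 8 Appendix

### 8.1 Assumptions and properties

Let $L\ge1$, and let $r$ and $s$ be integers with $1\le r\le\bar r$ and $0\le s\le r$.

**Assumption A.**

1. $W$ has a density $f_W$ with respect to $du\otimes\mu$. Here $\mu$ is a probability measure whose support $\mathcal X\subset\{|x|\le L\}$ spans $\mathbb R^D$. We have $1/L\le f_W\le L$. If $s\ge1$, then $f_W$ is $C^s$ in $u$, with derivatives bounded by $L$.
2. Either $d=1$, or every nonempty relatively open subset of $\mathcal X$ spans $\mathbb R^D$.

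We call the second case in A.2 that of *continuous regressors*. It holds if $X$, apart from a possible intercept, has a Lebesgue density. For $d=1$, discrete regressors are allowed.

**Assumption B.**

1. $C>0$ is independent of $(Y,W)$. The conditional law of $Y$ has no atoms, and $S(t|w)\le L\exp(-t^{1/L})$.
2. Each $\beta_p$ has $C^r$ norm at most $L$.
3. If $s\ge1$, then $S$ is $C^s$ in $u$ and $|\partial_u^\alpha S|\le LS\{1+\log(1/S)\}^L$ for $|\alpha|\le s$. The bound is read as zero where $S=0$.

**Assumption C.**

1. $G$ is continuous and positive, $G(t)\to0$, and $\log G(t+1)/\log G(t)\to1$ as $t\to\infty$.
2. Under $P_0$, $Y$ has a conditional density $f_0(t|w)$. There is a continuous $a:\mathcal W\to(0,\infty)$ such that, uniformly in $w$ as $t\to\infty$,
$$\frac{\log S_0(t|w)}{\log G(t)}\to a(w),\qquad\frac{\log f_0(t|w)}{\log G(t)}\to a(w).$$

We write $\lesssim$ for inequality up to a constant, and $\asymp$ when it holds in both directions. We write $x\preceq y$ if $x\le\ell^{c}y$ for large $n$, where $c$ and the threshold on $n$ depend only on $L,d,D,\bar r$.

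**Property 1.** The spaces $\mathbb G_k$ are nested. On each knot interval $I$, equivalence of norms on polynomials gives $\sup_I|\gamma_p|\lesssim k\int_I|\gamma_p|$ for $\gamma\in\mathbb G_k$. Hence $\sup m_\gamma^2\lesssim k\|\gamma\|^2$.

**Property 2** ([18], Chapter 6). For $1\le j\le\bar r$, the uniform distance from $\gamma\in C^j$ to $\mathbb G_k$ is $\lesssim k^{-j}\|\gamma\|_{C^j}$.

### 8.2 Proof of Theorem 1

Identify $\gamma\in\mathbb G_k$ with its coordinates in a $\|\cdot\|$-orthonormal basis, so that $m_\gamma(w)=R(w)'\gamma$. By Property 1, $|R(w)|^2\lesssim k$. Put

$$\Gamma=E\kappa RR',\qquad\hat\Gamma=P_n\kappa RR',\qquad\bar S(t)=P(Y>t),\qquad H=\bar SG,\qquad t_n=(2\ell)^L,$$

$$b(t)=K_0\max_{p,I}E\big[\kappa S_t1\{U_p\in I\}\big],$$

$$\xi_{\kappa,k}(t)=P_n\,\kappa R\,\big(1\{Z>t\}-G(t)R'\Pi_kS_t\big),\qquad\sigma^2_{\kappa,k}(t)=\frac{kG(t)E\kappa S_t}{n}.$$

If $\Gamma$ is singular, any minimizer may be used for $\Pi_kS_t$. The function $b$ is continuous and nonincreasing, and

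$$E\kappa S_t\le b(t)\le L\sup\{S(t|w):\kappa(w)>0\}. \tag{8.1}$$

**Lemma 1.** *With probability tending to one uniformly, the following hold for all $\kappa\in\mathcal K_n$ and all $k,K$.*

*(a) The operator norm of $\hat\Gamma-\Gamma$ is at most $1/(2\ell)$.*

*(b) $\hat\tau\le t_n$ and $nH(\hat\tau)\le2\ell^3$. For $t<\hat\tau$, we have $nH(t)\ge\ell^3/2$ and $|\hat G(t)/G(t)-1|\le2\ell\{nH(t)\}^{-1/2}$.*

*(c) For $t<\hat\tau$, $\hat b(t)\asymp b(t)+K_0\ell^3/\{nG(t)\}$.*

*(d) $\sum_{\kappa,k}\int_0^{t_n}|\xi_{\kappa,k}(t)|/\sigma_{\kappa,k}(t)\,dt\preceq1$, where $0/0=0$.*

*Proof.* The expected squared Frobenius norm of $\hat\Gamma-\Gamma$ is at most $E|R|^4/n\lesssim n^{-1/3}$. There are $O(\ell^2)$ pairs $(\kappa,k)$, so Markov's inequality gives (a).

By the normal equations, $\xi_{\kappa,k}(t)$ is centred. Since $\kappa\le1$ and $G(t)\Pi_kS_t=\Pi_k1\{Z>t\}$,

$$E|\xi_{\kappa,k}(t)|^2\lesssim\frac knE\kappa\big(1\{Z>t\}-G(t)R'\Pi_kS_t\big)^2\le\frac knE\kappa1\{Z>t\}=\sigma^2_{\kappa,k}(t).$$

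The sum in (d) therefore has expectation $O(\ell^2t_n)$. Markov's inequality gives (d).

Let $N(t)$ be $\#\{i:Z_i>t\}$ or one of the weighted counts in $\hat b$. There are $O(n)$ such processes. Each is monotone and is a sum of independent variables in $[0,1]$. Choose $O(n)$ time points such that $EN$ varies by at most one on each open interval between them. Apply Bernstein's inequality to the values and left limits at these points. By monotonicity, with probability tending to one,

$$|N(t)-EN(t)|\le EN(t)/4+\ell^2\quad\text{for all }t\text{ and all these processes.} \tag{8.2}$$

This gives both bounds on $H$ in (b). Also, $P(\max_iY_i>t_n)\le L/n$.

It remains to control $\hat G$. Let $J(v)=\#\{i:Z_i\ge v\}$ and $d\Lambda=-dG/G_-$. Let $M$ be the counting process of censorings minus $\int J\,d\Lambda$. By [6], Chapter 3, $M$ is a martingale with $d\langle M\rangle=J(G/G_-)\,d\Lambda$, and

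$$\frac{\hat G(t)}{G(t)}-1=-\int_0^t\frac{\hat G(v-)}{G(v)J(v)}\,dM(v)\qquad\text{if }J(t)G(t)>0 .$$

Let $\tilde M(t)$ be the right-hand side with the predictable indicator of

$$\{\hat G(v-)\le2G(v-),\ J(v)\ge nH(v-)/2\}$$

inserted in the integrand. Then

$$E\tilde M(t)^2\le\frac8{n\bar S(t)}\int_0^t\frac{-dG}{GG_-}\le\frac8{nH(t)} .$$

By Doob's inequality, the supremum of $|\tilde M|$ over $\{t:H(t)\ge2^{-j}\}$ exceeds $\ell(2^j/n)^{1/2}$ with probability $O(\ell^{-2})$. A union bound over $O(\ell)$ values of $j$ gives

$$|\tilde M|\le2\ell(nH)^{-1/2}=o(1)\quad\text{on }\{t:nH(t)\ge\ell^3/2\}.$$

On this interval, (8.2) gives $J(v)\ge nH(v-)/2$. Thus $\hat G/G=1+\tilde M$ up to and including the first time that $\hat G/G$ reaches 2. That time cannot lie in the interval, which proves (b). Part (c) follows from (b) and (8.2). $\square$

**Lemma 2.** *Let $\kappa\in\mathcal K_n$ satisfy $E\kappa m_\gamma^2\ge\|\gamma\|^2/(2\ell)$ on $\mathbb G_K$. Put $b_+(t)=b(t)+1/n$. For all $k\le K$ and all $t$,*

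$$\|\Pi_kS_t\|\preceq b_+(t),\qquad\|(\Pi_k-\Pi_K)S_t\|\preceq k^{-s}b_+(t).$$

*Proof.* The hypothesis implies that, for any function $g$,

$$\|\Pi_kg\|\le2\ell\,|E\kappa Rg|,\qquad\|\Pi_kg\|^2\le2\ell\,E\kappa g^2. \tag{8.3}$$

Let $s=0$, so that $K_0=K$. For $\gamma\in\mathbb G_K$, Property 1 gives

$$|E\kappa S_tm_\gamma|\lesssim\sum_{p,I}\sup_I|\gamma_p|\,\frac{b(t)}K\lesssim b(t)\|\gamma\| .$$

Both assertions follow from (8.3).

Let $s\ge1$. Write $\int_z$ for integration over the slice $u_p=z$ with respect to $du_{-p}\otimes\mu$. By (3.1), A.1 and B.3,

$$|\partial_u^\alpha(\kappa f_WS_t)|\preceq\kappa f_WS_t+1/n,\qquad|\alpha|\le s. \tag{8.4}$$

So the logarithm of $h_p(z)=1/n+\int_z\kappa f_WS_t$ has Lipschitz constant $\preceq1$. It follows that $\sup h_p\preceq\int_0^1h_p=b_+(t)$. Hence $|E\kappa S_tm_\gamma|\preceq b_+(t)\|\gamma\|$, which proves the first assertion. It also proves the second if $K<\ell^{2s+3}$.

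Suppose that $K\ge\ell^{2s+3}$. Put $\gamma=\Pi_KS_t$ and

$$A_p(z)=\int_z\kappa f_Wx_px_p',\qquad c_p(z)=\int_z\kappa f_Wx_p\Big\{S_t-\sum_{j\ne p}\gamma_j(u_j)'x_j\Big\}.$$

The Lipschitz constant of $A_p$ is $O(\ell^{2s+1})$. Apply the hypothesis of the lemma to a constant vector times a B-spline whose support contains $z$. This shows that the smallest eigenvalue of $A_p(z)$ is at least

$$1/(2\ell)-O(\ell^{2s+1}/K)\ge1/(4\ell).$$

Hence $\|A_p^{-1}\|_{C^s}\preceq1$. Differentiation in $z$ does not act on $\gamma_j$ for $j\ne p$. So (8.4) and the first assertion give $\|c_p\|_{C^s}\preceq b_+(t)$.

By the normal equations, $\gamma_p$ is the $A_p$-weighted projection of $A_p^{-1}c_p$ onto the splines with $K$ intervals. Property 2 gives $\|\gamma_p-A_p^{-1}c_p\|_{L_2}\preceq K^{-s}b_+(t)$. Applying Property 2 again, we find $\tilde\gamma\in\mathbb G_k$ with $\|\gamma-\tilde\gamma\|\preceq k^{-s}b_+(t)$. By nesting,

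$$\Pi_kS_t-\gamma=\Pi_km_{\gamma-\tilde\gamma}-(\gamma-\tilde\gamma).$$

Now (8.3) completes the proof. $\square$

**Lemma 3.** *On the event of Lemma 1, for all admissible $(\kappa,K)$ and all $\tau<\hat\tau$,*

$$\|\hat\beta_{\kappa,K,\tau}-\beta\|\preceq K^{-r}+V_K(\hat b,\hat G,\tau).$$

*Proof.* By Lemma 1(a), Lemma 2 applies. We have

$$\hat\Pi_k1\{Z>t\}=G(t)\Pi_kS_t+\hat\Gamma^{-1}\xi_{\kappa,k}(t),$$

and $\hat\Gamma^{-1}$ has operator norm at most $\ell$. With $k=k(t)$ inside the integrals,

$$\begin{aligned}\hat\beta_{\kappa,K,\tau}-\beta={}&(\Pi_Km-\beta)-\int_\tau^\infty\Pi_KS_t\,dt+\int_0^\tau(\Pi_k-\Pi_K)S_t\,dt\\&+\int_0^\tau\frac{\hat\Gamma^{-1}\xi_{\kappa,k}(t)}{\hat G(t)}\,dt+\int_0^\tau\Big(\frac{G(t)}{\hat G(t)}-1\Big)\Pi_kS_t\,dt .\end{aligned}$$

We bound the five terms, using $\tau\le t_n\preceq1$. On $[0,\tau]$ we also have $\hat G\asymp G$ and $b_+\lesssim\hat b$.

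The first term is $\preceq K^{-r}$, by Property 2 and (8.3).

In the second term, the integral up to $t_n$ is $\preceq b_+(\tau)$, by Lemma 2 and monotonicity. The remaining integral is $\preceq1/n$, by (8.3) and B.1.

The third term is $\preceq\sup_{t\le\tau}1\{k<K\}k^{-s}\hat b(t)$, by Lemma 2.

The fourth term is $\preceq\sup_{t\le\tau}[k\,b(t)/\{nG(t)\}]^{1/2}$, by Lemma 1(d) and (8.1).

For the fifth term, (8.3) and (8.1) give

$$\|\Pi_kS_t\|\preceq\sqrt k\,E\kappa S_t\le\{k\,b(t)\bar S(t)\}^{1/2}.$$

Lemma 1(b) gives $|G/\hat G-1|\preceq(n\bar SG)^{-1/2}$. So this term has the same bound as the fourth. $\square$

*Proof of Theorem 1.* Work on the event of Lemma 1. For large $n$, Lemma 3 gives $\|\hat\beta_K-\beta\|\le\omega_n(K^{-r}+\hat V_K)$ for every retained $K$. Consequently, $\operatorname{crit}(K)\le2\omega_n(K^{-r}+\hat V_K)$. By the definition of the criterion,

$$\|\hat\beta_{\hat K}-\hat\beta_K\|\le\operatorname{crit}(\hat K)+\operatorname{crit}(K)\le2\operatorname{crit}(K).$$

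Therefore

$$\|\hat\beta-\beta\|\le5\omega_n(K^{-r}+\hat V_K). \tag{8.5}$$

Take $(\kappa,K,\tau)$ as in the theorem. The pair $(\kappa,K)$ is admissible by Lemma 1(a). By Lemma 1(c) and (8.1), $\hat b\preceq B$ on $[0,\hat\tau)$. If $\tau<\hat\tau$, it follows that $\hat V_K\preceq V_K(B,G,\tau)$.

If $\tau\ge\hat\tau$, then

$$b(\hat\tau)\le\frac{K_0H(\hat\tau)}{G(\hat\tau)}\le\frac{2\ell^3K_0}{nG(\tau)} .$$

By continuity of $b$ and Lemma 1(c), some $\tau'<\hat\tau$ satisfies $\hat b(\tau')\preceq B(\tau)$. Using $\tau'$ as the truncation point again gives $\hat V_K\preceq V_K(B,G,\tau)$.

Since $\omega_n$ grows faster than every power of $\ell$, (8.5) proves the theorem. $\square$

### 8.3 Proof of Corollary 1 and of Theorem 2, Part 1

**Lemma 4.** *Suppose that Assumption A holds and that $\mathcal O$ is spanning. Some weight $\kappa$ in the list vanishes on $\mathcal W\setminus\mathcal O$ and satisfies $E\kappa m_\gamma^2\ge c\|\gamma\|^2$ for all square-integrable $\gamma$, with $c>0$.*

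*Proof.* For each $(p,z)$, choose finitely many points of $\mathcal O$ on the slice $u_p=z$ whose components $x_p$ span $\mathbb R^{D_p}$. Surround them by rational balls that meet $\mathcal W$ only inside $\mathcal O$. The same balls serve for all nearby $z$. By compactness, finitely many balls have a spanning union. Let $\kappa$ be the average of their bumps.

Since $f_W\ge1/L$, it suffices to bound $Q(\gamma)=\int\kappa m_\gamma^2\,du\,d\mu$ from below. The diagonal part of $Q$ is

$$\sum_p\int_0^1\gamma_p(z)'\Big(\int_z\kappa x_px_p'\Big)\gamma_p(z)\,dz .$$

The matrices in parentheses are continuous in $z$ and positive definite, because $\mu$ has support $\mathcal X$. So the diagonal part is $\gtrsim\|\gamma\|^2$. This settles the case $d=1$.

For $d\ge2$, the cross terms have bounded kernels and hence define a compact operator. Suppose that $\|\gamma^{(j)}\|=1$ and $Q(\gamma^{(j)})\to0$. Pass to a subsequence with weak limit $\gamma$. By weak lower semicontinuity, $Q(\gamma)=0$.

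Every point of $\{\kappa>0\}\cap\mathcal W$ has a product neighbourhood in that set. For almost every $u$ in its first factor, the linear function $x\mapsto m_\gamma(u,x)$ vanishes on a relatively open subset of $\mathcal X$. By A.2, all $\gamma_p(u_p)$ are then zero. The set $\{\kappa>0\}$ meets every slice, so $\gamma=0$.

By compactness, the cross terms of $Q(\gamma^{(j)})$ tend to zero. This contradicts the lower bound on the diagonal part. $\square$

*Proof of Corollary 1.* Apply Theorem 1 with the weight of Lemma 4, the given $\tau$, and $K\asymp n^{1/(2r+1)}$. Then $B(\tau)\lesssim K/n$, and $B/G\lesssim1$ on $[0,\tau]$. Hence $V_K(B,G,\tau)\lesssim(K/n)^{1/2}$. $\square$

*Proof of Theorem 2, Part 1.* Fix $0<c<c'<q^*$, and apply Lemma 4 to $\{q>c'\}$. Put $\theta(t)=G(t)^{c/(1-c)}$. By C.2, $S(t|w)\lesssim\theta(t)$ on $\{\kappa>0\}$, uniformly over $\mathcal N$.

Let $\rho(c)$ be (1.2) with $c$ in place of $q^*$, and put $\delta=n^{-\rho(c)}$. Let $K$ be the largest power of two not exceeding $\delta^{-1/r}$. Choose $\tau$ with $\theta(\tau)=\delta$.

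For $t\le\tau$, put $N=n\theta(t)G(t)=n\theta(t)^{1/c}$. Since $\rho(c)\le c$, we have $1\le n\delta^{1/c}\le N\le n$. If $s=0$, the second term of (1.2) also gives $N\ge K$. In all cases $N\ge K_0$, so $B(t)\lesssim\theta(t)=(N/n)^c$. In particular, $B(\tau)\lesssim\delta$.

Take $k\asymp\min\{K,N^{1/(2s+1)}\}$, with $k=K$ when $N\ge K^{2s+1}$. Up to a constant, the inner minimum in (4.2) is then at most

$$\begin{cases}(N/n)^cN^{-s/(2s+1)},&1\le N\le K^{2s+1},\\ (N/n)^c(K/N)^{1/2},&K^{2s+1}\le N\le n.\end{cases}$$

Each branch is a power of $N$, so the maximum occurs at $N=1$, $N=K^{2s+1}$ or $N=n$. The three values are

$$n^{-c},\qquad(K^{2s+1}/n)^cK^{-s},\qquad(K/n)^{1/2}.$$

They are $\lesssim\delta\asymp K^{-r}$ by the third, second and first terms of (1.2), respectively. Theorem 1 gives $\|\hat\beta-\beta\|\lesssim\omega_n^2n^{-\rho(c)}$, with probability tending to one uniformly over $\mathcal N$. Finally, let $c\uparrow q^*$. $\square$

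### 8.4 Proof of Theorem 2, Part 2

Fix a smooth $\psi\ge0$ with support in $(0,1)$ and integral one, and put $\psi_j(t)=\psi(t-j)$. Let $c\in(0,1)$, and let $\mathcal B\subset\mathcal W$ satisfy $\sup_{\mathcal B}q<c$. Put $\theta_j=G(j)^{c/(1-c)}$. By C.1, for every $x>0$ we can choose $j=j(n)$ with $\theta_j=n^{-x+o(1)}$.

**Lemma 5.** *There are $j_0$ and $c_0>0$ with the following property. Let $j\ge j_0$. Suppose that $g$ and its $u$-derivatives up to order $s$ are continuous, vanish outside $\mathcal B$, and are bounded by $c_0\theta_j$. Then*

$$S(t|w)=S_0(t|w)+g(w)\psi_j(t) \tag{8.6}$$

*is a conditional survival function between $S_0/2$ and $2S_0$. It satisfies B.1 and B.3, and its mean is that of $S_0$ plus $g$. Given $W=w$, the likelihood ratio of $(Z,\Delta)$ with respect to $P_0$ is $1+g(w)Q_j$, where*

$$|gQ_j|\le\tfrac12,\qquad E_0(Q_j|w)=0,\qquad E_0(Q_j^2|w)\lesssim\theta_j^{1/c-2}\quad(w\in\mathcal B). \tag{8.7}$$

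*For $j=j_0$, the function $g$ need not vanish outside $\mathcal B$.*

*Proof.* By Assumption C, we can choose $j_0$ so that for $j\ge j_0$ and $t\in[j,j+1]$, both $S_0$ and $f_0$ are at least $\theta_j$ on $\mathcal B$ and at least $G(j)^{1+\max a}$ on $\mathcal W$.

For small $c_0$, the perturbation (8.6) changes $S_0$ and $f_0$ by at most half of their values. It changes the $u$-derivatives of $S_0$ by at most $S_0/2$. The new density $f_0-g\psi_j'$ is therefore nonnegative, and it integrates to one. Conditions B.1 and B.3 hold once $L$ is large enough. Integrating (8.6) gives the mean.

The likelihood ratio has the stated form, with

$$Q_j=-\Delta\frac{\psi_j'(Z)}{f_0(Z|w)}+(1-\Delta)\frac{\psi_j(Z)}{S_0(Z|w)} .$$

Integration by parts shows that its conditional mean is zero. For $w\in\mathcal B$,

$$E_0(Q_j^2|w)=\int\frac{(\psi_j')^2}{f_0}G\,dt+\int\frac{\psi_j^2}{S_0}(-dG)\lesssim\frac{G(j)}{\theta_j}=\theta_j^{1/c-2}.\qquad\square$$

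*Proof of Theorem 2, Part 2.* Fix $q^*<c'<c<1$. The set $\{q>c'\}$ is not spanning. So there are $p$, $z$ and a unit vector $v$ such that $q(w)\le c'$ whenever $u_p=z$ and $v'x_p\ne0$. By uniform continuity, there is an interval $\mathcal I\subset[0,1]$ of positive length such that

$$\sup_{\mathcal B}q<c,\qquad\mathcal B=\{w:u_p\in\mathcal I,\ v'x_p\ne0\}. \tag{8.8}$$

Divide $\mathcal I$ into $K$ equal intervals. Let $\phi_k$ have as its $p$th component $v$ times a rescaled smooth bump inside the $k$th interval, and let its other components be zero. Normalize so that $\|\phi_k\|=1$. For $\epsilon\in\{-1,1\}^K$, put

$$\gamma_\epsilon=\delta K^{-1/2}\sum_{k=1}^K\epsilon_k\phi_k, \tag{8.9}$$

and use $g=m_{\gamma_\epsilon}$ in (8.6). Suppose that

$$\delta K^r\to0,\qquad\delta K^s/\theta_j\to0,\qquad n\delta^2\theta_j^{1/c-2}/K\to0. \tag{8.10}$$

By the first two conditions and Lemma 5, all these laws belong to $\mathcal N$ for large $n$. By (8.7), two laws that differ in one sign have $\chi^2$ divergence $\lesssim\delta^2\theta_j^{1/c-2}/K$ per observation. By the third condition, their $n$-fold products are eventually within total variation distance $1/2$.

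Assouad's lemma ([20], Theorem 2.12) now shows that any estimator of $\epsilon$ has expected Hamming error at least $K/4$ for some $\epsilon$. That error is at most $K$, so it is at least $K/8$ with probability at least $1/8$. Rounding $\tilde\beta$ to the nearest of the $2^K$ candidates shows that, under one of these laws, $\|\tilde\beta-\beta\|\gtrsim\delta$ with probability at least $1/8$.

For any $\eta'>0$, each row below satisfies (8.10).

| $K$ | $\theta_j$ | $\delta$ |
|---|---|---|
| $\lceil n^{1/(2r+1)}\rceil$ | $\theta_{j_0}$ | $K^{-r}n^{-\eta'}$ |
| $\lceil n^{1/\{2s+1+(r-s)/c\}}\rceil$ | $K^{s-r}n^{o(1)}$ | $K^{-r}n^{-\eta'}$ |
| $1$ | $n^{-c+o(1)}$ | $n^{-c-\eta'}$ |

The second row is needed only if $s<r$. Taking $c$ close to $q^*$ and $\eta'$ small gives the three terms of (1.2). $\square$

### 8.5 Proof of Theorem 3

*Part 1.* We may assume that $q_{\min}+\eta<1/2$. Put $c=q_{\min}+\eta/3$ and $\delta=n^{-c-\eta/3}$. Choose a smooth $\varphi$ with $E\varphi(W)=1$ whose support $\mathcal B$ satisfies $\sup_{\mathcal B}q<c$. Take $\theta_j=n^{-c+o(1)}$ and define

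$$S_1(t|w)=S_0(t|w)+\delta\{1-\varphi(w)\}\psi_{j_0}(t)+\delta\varphi(w)\psi_j(t).$$

The two perturbations occupy disjoint time intervals, and together they add the constant $\delta$ to the mean. By Lemma 5 and the presence of an intercept, the resulting law $P_1$ belongs to $\mathcal N$ for large $n$.

Averaging over $W$ removes the first perturbation. The marginal survival function of $Y$ therefore changes only by $\delta\psi_j$. Under $P_0$, the marginal survival function and density are $\gtrsim\theta_j$ on $[j,j+1]$. The calculation in Lemma 5 shows that the two laws of $(Z,\Delta)$ have $\chi^2$ divergence

$$\lesssim\delta^2\theta_j^{1/c-2}=o(1/n).$$

So the two laws of $P_nm_{\tilde\beta}$ are at total variation distance $o(1)$, whereas the two values of $EY$ differ by $\delta$. Under one of the laws, $|P_nm_{\tilde\beta}-EY|\ge\delta/2$ with probability at least $1/2-o(1)$. Under both, $P_nm-EY=O_p(n^{-1/2})=o_p(\delta)$. The inequality $(P_nm^2_{\tilde\beta-\beta})^{1/2}\ge|P_nm_{\tilde\beta}-P_nm|$ completes the proof.

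*Part 2.* Suppose that, along a subsequence, the maximal mean squared error is at most $\delta^2$, where $\delta=n^{-\rho'}$ and $\rho'>rq^*/(r+q^*)$. Choose $c\in(q^*,1)$ with $rc/(r+c)<\rho'$, and take $\mathcal B$ as in (8.8).

The perturbation (8.6) changes $E(T|w)$ by $e_jg(w)$, where

$$e_j=E_0(TQ_j|w)=-\int T(t,1)\psi_j'(t)G(t)\,dt-\int T(t,0)\psi_j(t)\,dG(t).$$

This number does not depend on $w$. It is finite for large $n$. Indeed, the risk bound rules out $\lambda_1=\dots=\lambda_n=0$ almost surely, so $T$ has finite conditional variance at some $w$.

Write $\mathcal L\gamma=\sum_i\lambda_im_\gamma(W_i)$. Compare the conditional biases of $\tilde\beta$ under $P_0$ and under (8.6) with $g=m_\gamma$. Whenever the latter law belongs to $\mathcal N$,

$$E\|e_j\mathcal L\gamma-\gamma\|^2\le4\delta^2. \tag{8.11}$$

Choose $j$ with $\ell\delta\le\theta_j\le\delta n^{o(1)}$. Let $\gamma$ be a single fixed bump as in (8.9), scaled to have norm $8\delta$. Then (8.11) holds for both $j$ and $j_0$. By the triangle inequality, both $|e_j|$ and $|e_{j_0}|$, multiplied by $(E\|\mathcal L\gamma\|^2)^{1/2}$, lie in $[6\delta,10\delta]$. Hence $|e_j|\ge|e_{j_0}|/2$. By (8.7) and the Cauchy–Schwarz inequality,

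$$\operatorname{Var}_0(T|w)\gtrsim e_{j_0}^2\,\theta_j^{2-1/c},\qquad w\in\mathcal B. \tag{8.12}$$

Next take $K=\lfloor c_1\delta^{-1/r}\rfloor$, with $c_1>0$ small, and $\gamma=4\gamma_\epsilon$. Then (8.11) holds for $j_0$. Since $\|\gamma\|=4\delta$, it gives $e_{j_0}E\langle\mathcal L\gamma,\gamma\rangle\ge\|\gamma\|^2/2$. Average over the signs $\epsilon$, and use $\sum_km_{\phi_k}^2\lesssim K1_{\mathcal B}$:

$$\frac K2\le e_{j_0}E\sum_i\Big\langle\lambda_i,\sum_km_{\phi_k}(W_i)\phi_k\Big\rangle\lesssim|e_{j_0}|\sqrt{nK}\,\Big(E\sum_i\|\lambda_i\|^21_{\mathcal B}(W_i)\Big)^{1/2}.$$

Combining this with (8.12), we obtain

$$\delta^2\ge E\sum_i\|\lambda_i\|^2\operatorname{Var}_0(T|W_i)\gtrsim\frac Kn\,\theta_j^{2-1/c}=\delta^{2-1/c-1/r}\,n^{-1+o(1)} .$$

Thus $\rho'\le rc/(r+c)$, a contradiction. $\square$
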